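# On the Regularization Path of Trace Norm Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the solution of least squares with a trace norm penalty depends on the regularization parameter. For $n\times n$ matrices, we prove that the largest possible number of rank changes along the regularization path is $2^{\Theta(n^2)}$. The known examples for the Lasso give only $2^{\Theta(n)}$. Our lower bound uses rank one measurements, and plain matrix completion already attains $2^{\Omega(n^2/\log n)}$. We also show that the path of matrix completion is universal: a polynomial time construction makes the predicted entries follow any prescribed network of clipped linear units. It follows that choosing the parameter in a given interval by hold-out validation is NP-hard, even approximately. The proofs simulate constrained bilinear systems by matrix completion and use Strassen's degeneration of matrix multiplication.

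**Keywords:** matrix completion, model selection, multi-task learning, regularization path, trace norm

## 1. Introduction

We consider learning a matrix from $m$ linear measurements by solving

$$\min\Big\{F_\gamma(W):=\tfrac12\|I(W)-y\|_2^2+\gamma\|W\|_1 \;:\; W\in M_{n,n}\Big\}. \tag{1}$$

Here $I(W)=(\langle W,X_i\rangle)_{i=1}^m$ for given matrices $X_i$, the vector $y$ holds the observations, $\|W\|_1$ is the sum of the singular values, and $\gamma>0$. The $X_i$ have rank one in collaborative filtering with attributes (Abernethy et al., 2009). In multi-task learning each has one nonzero column. In *matrix completion*, a special case of both, the measurements are distinct entries of $W$.

Argyriou, Micchelli and Pontil (2010) described the solutions of such problems for every orthogonally invariant norm, and left the algorithmic consequences for future work. For the trace norm, their Corollary 19 builds the solution from the leading singular vectors of a linear combination of the $X_i$. This description concerns one value of $\gamma$. In applications, $\gamma$ is varied in order to reach a desired rank or a small validation error. The cost of learning therefore depends on the whole *regularization path*.

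Simple cases suggest that this path is tame. If all entries are observed, the singular values are soft thresholded and the rank changes at most $n$ times. The vector analogue of matrix completion is equally simple. For general measurements, the Lasso examples of Mairal and Yu (2012) can be placed on the diagonal. They have about $3^n/2$ breakpoints, and no Lasso path in $n$ variables has more.

The purpose of this paper is to determine the worst case for matrices. We obtain three results.

- The largest number of rank changes is $2^{\Theta(n^2)}$. It is at least $2^{cn^2/\log n}$ for matrix completion, and hence for multi-task learning (Theorems 3 and 11).
- The entries predicted by matrix completion can follow any network of clipped linear units. Hence it is NP-hard to decide whether some $\gamma\in[1,2]$ predicts one held-out entry almost exactly, or every such $\gamma$ makes an error close to one (Theorem 8 and Corollary 9).
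- When $\gamma$ is tuned across many problems, the resulting one-parameter family of predictors has pseudo-dimension $\Theta(n^2)$ (Corollary 12).

Our approach starts from the factorized form of the trace norm. A large, fully observed block fixes a coordinate system for the factors, and further observations then impose linear equations on them. An $n\times n$ matrix has only $n$ singular values to threshold, but the product of its factors can perform on the order of $n^2$ separate multiplications. We arrange these in one sequence of squarings.

Section 2 fixes notation and proves the upper bound. Section 3 shows that matrix completion simulates constrained factorizations. Section 4 gives the lower bounds and discusses earlier work. Two auxiliary facts are collected in the appendix.

## 2. Background

### 2.1 Notation

We write $\mathbb N_n=\{1,\dots,n\}$, $M_{d,n}$ for the real $d\times n$ matrices and $\mathrm{Id}$ for an identity matrix. The trace, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A position in a matrix is a *cell*. For a set $\Gamma$ of cells, $P_\Gamma$ sets all entries outside $\Gamma$ to zero. If $\|C\|_\infty\le1$, then $\nu(C)$ is the number of singular values of $C$ equal to one.

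We use the inequality $\|W\|_1\ge\sum_i|W_{ii}|$ and the formula (see Srebro et al., 2005)

$$\|W\|_1=\min\{\tfrac12\|L\|_2^2+\tfrac12\|R\|_2^2: W=LR^\top\}. \tag{2}$$

The factors may have any number of columns. For $W\in M_{n,n}$ the minimum is attained with $n$ columns.

### 2.2 Regularization Paths

We begin with the standard optimality condition.

**Lemma 1** *A matrix $W$ solves (1) if and only if $C=\gamma^{-1}I^*(y-I(W))$ satisfies $\|C\|_\infty\le1$ and $\langle C,W\rangle=\|W\|_1$. In that case $\operatorname{rank}W\le\nu(C)$.*

**Proof** The two conditions say that $C$ is a subgradient of the trace norm at $W$. They force $Cv=u$ for each pair $(u,v)$ of singular vectors of $W$ with positive singular value. ■

Solutions need not be unique, so we count rank changes as follows.

**Definition 2** *Problem (1) has at least $T$ rank changes if there are $0<\gamma_0<\dots<\gamma_T$ such that, for each $j\in\mathbb N_T$, the set of ranks of the solutions at $\gamma_j$ differs from that at $\gamma_{j-1}$.*

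**Theorem 3** *Every problem (1) has at most $2^{O(n^2)}$ rank changes. For any cell $(a,b)$ and any $c\in\mathbb R$, the set of $\gamma$ at which some solution has $W_{ab}>c$ is a union of at most $2^{O(n^2)}$ intervals. The constants are absolute.*

**Proof** Fix $\varrho\in\{0,\dots,n\}$. Take unknowns $g,g'\in\mathbb R$, $\sigma,\sigma'\in\mathbb R^\varrho$, $U,V\in M_{n,\varrho}$ and $C,E\in M_{n,n}$. Abbreviate $W=U\operatorname{Diag}(\sigma_i^2)V^\top$ and consider the equations

$$gg'=1,\qquad \sigma_i\sigma_i'=1,\qquad U^\top U=V^\top V=\mathrm{Id},$$
$$CV=U,\qquad C^\top C+E^\top E=\mathrm{Id},\qquad g^2C=I^*(y-I(W)).$$

By Lemma 1, the values of $g^2$ on this algebraic set are exactly those $\gamma$ for which a solution of rank $\varrho$ exists. There are $O(n^2)$ unknowns and the degrees are bounded. By Theorem 13 the set has $2^{O(n^2)}$ connected components, each of which is mapped onto an interval. Summing over $\varrho$ proves the first claim. For the second, add an unknown $e$ and the equation $(W_{ab}-c)e^2=1$. ■

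## 3. Factor Models and Matrix Completion

From now on $\gamma\in[1,2]$. We introduce a class of problems in which entries of the factors can be fixed or tied together, and show that matrix completion simulates it.

**Definition 4** *A factor model of size $N$ consists of a set $\Gamma\subseteq\mathbb N_N^2$ of observed cells, a matrix $Y\in M_{N,N}$, nonzero numbers $\beta_1,\dots,\beta_N$, and matrices $U(x),V(x)\in M_{N,N}$ depending on a vector $x$ of variables. Each entry in column $l$ of $U(x)$ or $V(x)$ is a constant $c$ or has the form $c+\beta_lx_\tau$, where $c$ and $\tau$ depend on the entry. Every variable occurs at least once.*

We call the rows of $U$ *left lines*, the rows of $V$ *right lines*, and their columns *coordinates*. Thus a cell is a pair of a left and a right line. The *width* $K\ge1$ is the largest number of nonconstant entries in a line. We add zero lines and coordinates as needed to make the matrices square.

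For $Z\in M_{N,N}$, the objective and the multiplier of the model are

$$G_\gamma(x,Z)=\tfrac12\|P_\Gamma(U(x)V(x)^\top+Z-Y)\|_2^2+\tfrac\gamma2\big(\|U(x)\|_2^2+\|V(x)\|_2^2\big)+\gamma\|Z\|_1,$$
$$\Lambda(x,Z)=\gamma^{-1}P_\Gamma(Y-U(x)V(x)^\top-Z).$$

The function $G_\gamma$ is coercive. Its minimizers can be certified in the usual way for factorized semidefinite problems (compare Burer and Monteiro, 2003).

**Lemma 5** *Suppose that $\nabla_xG_\gamma(x,Z)=0$ and that $\Lambda=\Lambda(x,Z)$ satisfies $\|\Lambda\|_\infty\le1$ and $\langle\Lambda,Z\rangle=\|Z\|_1$. For any $(x',Z')$, put $A=U(x')-U(x)$ and $B=V(x')-V(x)$. Then*

$$\begin{aligned}G_\gamma(x',Z')-G_\gamma(x,Z)={}&\tfrac{\gamma^2}2\|\Lambda(x',Z')-\Lambda\|_2^2\\&+\gamma\big(\tfrac12\|A\|_2^2+\tfrac12\|B\|_2^2-\langle\Lambda,AB^\top\rangle\big)+\gamma\big(\|Z'\|_1-\langle\Lambda,Z'\rangle\big),\end{aligned} \tag{3}$$

*and all three terms are nonnegative.*

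**Proof** Expand the squared residual around its value $-\gamma\Lambda$ at $(x,Z)$. The terms linear in $(A,B)$ cancel, because $U,V$ are affine and the gradient vanishes. This gives (3). Nonnegativity follows from $\|\Lambda\|_\infty\le1$ and (2). ■

**Theorem 6** *For every factor model of size $N$ and width $K$, there are integers $r$ and $n=O(N+K\log 2K)$ and a family of matrix completion problems on $M_{n,n}$, indexed by $\mu\ge2$, with the following properties. The leading $N\times N$ block is observed exactly on $\Gamma$, and for every $\gamma\in[1,2]$:*

(a) *For each solution $W$ there is a pair $(x,Z)$ such that $G_\gamma(x,Z)\le\min G_\gamma+O(1/\mu)$ and the leading block of $W$ equals $U(x)V(x)^\top+Z+O(1/\mu)$.*

(b) *Suppose that $G_\gamma$ has a unique minimizer $(\hat x,\hat Z)$, and that its multiplier satisfies $\|\hat\Lambda\|_\infty\le1$ and $\nu(\hat\Lambda)=\operatorname{rank}\hat Z$. Then, for all large $\mu$, every solution has rank $r+\operatorname{rank}\hat Z$.*

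*The constants in (a) are bounded by a fixed polynomial in $n$ and in the largest of the numbers $|c|,|Y_{ab}|,|\beta_l|^{\pm1}$. With rank one measurements in place of entries, one can take $n=O(N)$. For rational data and $\mu$, a completion problem with these properties and $n=O(N^2)$ can be constructed in polynomial time.*

The construction uses three scales. *Anchor* rows and columns, with factors of size $\mu^7$, fix the coordinates and enforce equations within a line. Entries of size $\mu^2$ enforce equations between different lines. Auxiliary copies of the variables have size $1/\mu$, so their cost is negligible.

**Proof**

*Step 1: Wires.* List the occurrences of each variable in any order, and join consecutive occurrences by a *wire*. There are at most $2NK$ wires, and each line contains at most $2K$ of their ends.

Add $7N$ new left lines and $7N$ new right lines, called *relays*. Route each wire between different lines along a sequence of lines that are alternately left and right. Use one relay if its ends are on the same side and two relays otherwise. Two consecutive lines of a route form a cell, called a *link*.

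We can ensure that no link is used twice and that no relay carries more than $K$ wires. Indeed, choose the relays one at a time. On either side at most $2N$ relays are full, and at most $4K\le4N$ are already linked to one of the two neighbors on the route. Every link involves a relay.

*Step 2: Coordinates.* For each of the $16N$ lines $a$, add a coordinate $\pi(a)$. A wire crossing the link $(a,b)$ leaves line $a$ at coordinate $\pi(b)$ and enters line $b$ at coordinate $\pi(a)$. Call all coordinates defined so far *terminals*. Within each line, the wires must still join at most $2K$ pairs of terminals, and each terminal lies in at most two pairs.

Let $H$ be the graph of Lemma 14, whose other vertices we add as coordinates. Within each line, join the required pairs by paths of $H$ as in that lemma. Let $r$ be the total number of coordinates, and put $\beta_l=1/\mu$ for every new coordinate.

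An entry of a line is *live* if it is a nonconstant entry of $U$ or $V$, or lies on one of these paths. Each live entry belongs to one variable. We write it as $c+\beta_lv$, with $c=0$ at new coordinates, and call $v$ its *value*. We impose two kinds of requirements on each line $a$.

- Entries that are not live have prescribed values. The entry at $\pi(a)$ is $-\mu^2$ for a left line and $\mu^2$ for a right line. Constant entries of $U$ and $V$ keep their values. All others are zero.
- The values at the two ends of each edge used by a path are equal.

Let $Q\in M_{p,r}$ have the identity as its first $r$ rows, followed by one row $\mu^{-1}(e_l/\beta_l-e_{l'}/\beta_{l'})^\top$ for each edge $\{l,l'\}$ of $H$. Every requirement says that the inner product of a line with a row of $Q$ equals a known number $b$.

*Step 3: The completion problem.* Put $\kappa=\mu^7$ and $n=8N+p$. The rows of $W$ are indexed by the left lines and $p$ anchors, and its columns by the right lines and $p$ anchors. We observe:

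1. the cells of $\Gamma$, with the values given by $Y$;
2. the links, with value zero;
3. for each requirement, the cell of its line and the corresponding anchor, with value $\kappa b$;
4. the whole anchor block, with value $Y_0=\kappa^2QQ^\top$.

For the polynomial time version, take $H$ to be the complete graph on the terminals. For the rank one version, also take the complete graph, but let $Q=\mathrm{Id}$. A requirement with coefficient vector $q$ is then measured as the inner product of $q$ with the anchor part of the relevant row or column of $W$. Since $\|q\|_2=O(1)$, the estimates below hold in all versions.

Let $\Pi$ be the orthogonal projection onto the range of $Q$. Since $Q^\top Q\succeq\mathrm{Id}$, the function $f(X)=\frac12\|X-Y_0\|_2^2+\gamma\|X\|_1$ has its minimum $f_0$ at $X_0=Y_0-\gamma\Pi$.

*Step 4: An upper bound on the optimal value.* Take a minimizer $(x,Z)$ of $G_\gamma$. Give each live entry the value of its variable, and each other entry its prescribed value. Append an optimal factorization of $Z$ to the original lines, in further coordinates. On both sides, use the anchor factor

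$$\kappa Q\big(\mathrm{Id}-\gamma\kappa^{-2}(Q^\top Q)^{-1}\big)^{1/2}=\kappa Q+O(1/\kappa).$$

The anchor block contributes $f_0$ to the factorized objective, and the entries $\pm\mu^2$ contribute $8\gamma N\mu^4$. The live entries at new coordinates change the cost by $O(\mu^{-2})$. The residuals of types 2 and 3 are $O(\mu^{-2})$. Hence, by (2),

$$\min F_\gamma\le f_0+8\gamma N\mu^4+\min G_\gamma+O(\mu^{-2}). \tag{4}$$

*Step 5: The structure of a solution.* Let $W=LR^\top$ be a solution, with $L,R\in M_{n,n}$ optimal in (2). Let $L_0,R_0$ be the anchor rows of the factors, and continue to call the other rows lines. Define

$$E_0=\tfrac12\|L_0R_0^\top-Y_0\|_2^2+\tfrac\gamma2(\|L_0\|_2^2+\|R_0\|_2^2)-f_0.$$

Strong convexity of $f$ and completion of the square give, respectively,

$$E_0\ge\tfrac12\|L_0R_0^\top-X_0\|_2^2, \tag{5}$$
$$E_0=\tfrac12\|L_0R_0^\top-Y_0+\gamma\,\mathrm{Id}\|_2^2+\tfrac\gamma2\|L_0-R_0\|_2^2-\tfrac{\gamma^2}2(p-r). \tag{6}$$

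By (4), we have $E_0=O(\mu^4)$, and all lines and residuals are $O(\mu^2)$.

Put $S=(L_0+R_0)/2$ and $D=(L_0-R_0)/2$. The symmetric part of $L_0R_0^\top$ is $SS^\top-DD^\top$. Thus (6) gives $D=O(\mu^2)$ and $SS^\top=Y_0+O(\mu^4)$. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|_\infty\le\|A-B\|_\infty^{1/2}$ (Bhatia, 1997, Theorem X.1.1). By polar decomposition, we may therefore multiply $L$ and $R$ on the right by one orthogonal matrix so that

$$L_0=[\kappa Q,\,0]+O(\mu^2),\qquad R_0=[\kappa Q,\,0]+O(\mu^2). \tag{7}$$

The observations of type 3 now show that the first $r$ entries of each line satisfy its requirements with error $O(\mu^4/\kappa)=O(\mu^{-3})$. In particular, each entry prescribed to be $\pm\mu^2$ has square $\mu^4+O(1/\mu)$. Subtracting these squares in (4) yields

$$E_0+\tfrac\gamma2\sum(\text{other entries of lines})^2+\tfrac12\sum(\text{residuals of types 1, 2, 3})^2\le\min G_\gamma+O(1/\mu). \tag{8}$$

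So all these other entries and residuals are $O(1)$.

The entry of $W$ at a link is $\mu(v-v')+O(1)$, where $v,v'$ are the values at its two ends. Hence $v-v'=O(1/\mu)$. Across a used edge of $H$, the values differ by $O(\mu^{-2})$. Define $x_\tau$ to be the value at the first occurrence of that variable. Then $x=O(1)$, and every live entry belonging to $x_\tau$ has value $x_\tau+O(1/\mu)$.

Let $Z\in M_{N,N}$ be the matrix of inner products of the original left and right lines, restricted to their last $n-r$ coordinates. No cell of the leading block is a link, so the new coordinates contribute $O(1/\mu)$ to this block. It therefore equals $U(x)V(x)^\top+Z+O(1/\mu)$. By (2) and (8),

$$G_\gamma(x,Z)+E_0+\tfrac12\sum(\text{residuals of types 2, 3})^2\le\min G_\gamma+O(1/\mu). \tag{9}$$

This proves (a). The constants are polynomial as claimed, because $\min G_\gamma\le G_\gamma(0,0)$, the argument has a fixed number of steps, and errors only add along wires.

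*Step 6: The rank.* Assume the hypothesis of (b) and let $\mu\to\infty$. By (9), $(x,Z)\to(\hat x,\hat Z)$, while $E_0$ and the residuals of types 2 and 3 tend to zero. By (5), the matrix $C$ of Lemma 1 differs by $o(1)$ from the block diagonal matrix with blocks $\hat\Lambda$, $0$ and $\Pi$. Hence $\operatorname{rank}W\le r+\nu(\hat\Lambda)$ for large $\mu$.

Conversely, by (7), the first $r$ rows of $L_0/\kappa$ are $[\mathrm{Id},0]+O(\mu^{-5})$. Subtracting combinations of them from the original left lines clears the first $r$ entries of those lines, with an error $O(\mu^{-3})$ in all entries. Do the same for $R$. These operations turn a submatrix of $W$ into $\operatorname{Diag}(\mathrm{Id}_r,\hat Z)+o(1)$ without changing its rank. Thus $\operatorname{rank}W\ge r+\operatorname{rank}\hat Z$ for large $\mu$. ■

## 4. The Complexity of the Path

It remains to design factor models with complicated paths.

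### 4.1 Two Kinds of Cells

Let $h(u)=\min_z\{\frac12(u+z)^2+\gamma|z|\}$ be the Huber function. It equals $u^2/2$ for $|u|\le\gamma$ and $\gamma|u|-\gamma^2/2$ otherwise. Each of the following cells has its own two lines and its own coordinates.

A *linear cell* with parameter $\varepsilon>0$ represents a linear form $\ell$. Its left line holds $\varepsilon x_\tau$ for each variable of $\ell$. Its right line holds the coefficients of $\ell$ divided by $\varepsilon$, so the inner product of the lines is $\ell(x)$. Up to a constant, the lines add $\frac12\gamma\varepsilon^2\sum x_\tau^2$ to the objective. If the cell is observed with value $c$, minimization over its entry of $Z$ adds $h(\ell(x)-c)$.

A *box cell* for a variable $x$ has parameters $\beta\ge1$ and $y\ge2$. Both lines hold $\beta x$ at a single common coordinate, and the cell is observed with value $y$. Put

$$\rho=\beta^{-1}\sqrt{y-\gamma},\qquad u=\beta^2(x^2-\rho^2).$$

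Its cost $h(\beta^2x^2-y)+\gamma\beta^2x^2$ equals, up to a constant,

$$\psi(x)=\begin{cases}0,&u\le0,\\ u^2/2,&0\le u\le2\gamma,\\ 2\gamma u-2\gamma^2,&u\ge2\gamma.\end{cases}$$

The function $\psi$ is convex and continuously differentiable. If $u<0$, the optimal entry of $Z$ is $-u>0$ and the multiplier is $1$. If $0<u<2\gamma$, the entry is zero and the multiplier is $1-u/\gamma\in(-1,1)$.

**Lemma 7** *Suppose that $\psi'(x)=w(t-x)$ with $w>0$. If $|t|\le\rho$, then $x=t$. Otherwise $x$ lies strictly between $\rho\operatorname{sign}t$ and $t$.*

**Proof** The function $\psi'(x)+wx$ is strictly increasing. Moreover, $\psi'$ vanishes on $[-\rho,\rho]$ and has the sign of $x$ elsewhere. ■

### 4.2 Universality and Validation

Let $\operatorname{clip}(u)=\max\{-1,\min\{1,u\}\}$. A *network* with $k$ units computes, from an input $s\in[0,1]$,

$$z_0(s)=s,\qquad z_j(s)=\operatorname{clip}(\ell_j(z(s))),\qquad \ell_j(z)=b_j+\sum_{i<j}w_{ji}z_i,\qquad j\in\mathbb N_k.$$

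**Theorem 8** *Given a network with rational coefficients and a rational $\delta\in(0,1)$, one can construct in polynomial time a matrix completion problem with rational data and unobserved cells $c_1,\dots,c_k$ such that, for every $\gamma\in[1,2]$ and every solution $W$,*

$$\big|W_{c_j}-z_j(\sqrt{2-\gamma})\big|\le\delta,\qquad j\in\mathbb N_k.$$

**Proof** Put $\ell_0=2$ and $B=2+\max_j(|b_j|+\sum_i|w_{ji}|)$. Let $\eta>0$ be small and put $\varepsilon=\eta^{k+2}$. We use variables $x_0,\dots,x_k$ and the following cells, placed on the diagonal:

- a box cell for $x_0$ with $\beta=1$ and $y=2$, so that $\rho_0=s:=\sqrt{2-\gamma}$;
- for $j\ge1$, a box cell for $x_j$ with $\beta=1/\eta$ and $y=\beta^2$, so that $\rho_j=\sqrt{1-\gamma\eta^2}$;
- for $j\ge0$, an observed linear cell with residual $\eta^{j+1}(x_j-\ell_j(x))$;
- for $j\ge1$, an unobserved linear cell $c_j$ representing $x_j$.

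All linear cells have parameter $\varepsilon$. Let $n_j\ge1$ be the number of linear cells containing $x_j$, and define

$$g(x)=\sum_{j=0}^k\Big(\psi_j(x_j)+h\big(\eta^{j+1}(x_j-\ell_j(x))\big)+\tfrac12\gamma\varepsilon^2n_jx_j^2\Big).$$

This function is strongly convex with modulus $\varepsilon^2$. Let $\hat x$ be its minimizer.By $\|Z\|_1\ge\sum|Z_{aa}|$, we have $G_\gamma(x,Z)\ge g(x)+\gamma\sum_j|Z_{c_j}|+\text{const}$. Equality holds for a suitable diagonal $Z$ that vanishes at the $c_j$. Therefore

$$G_\gamma(x,Z)-\min G_\gamma\ge\tfrac12\varepsilon^2\|x-\hat x\|_2^2+\sum_j|Z_{c_j}|. \tag{10}$$

We now locate $\hat x$. The implied constants below are polynomial in $k$ and $B$, and independent of $\gamma$. From $g(\hat x)\le g(0)\le\eta^2B^2$ we get

$$|\hat x_j|\le\rho_j+O(\sqrt\eta).$$

So, for small $\eta$, every Huber term is in its quadratic range. Apart from its own box cell and residual, $x_j$ occurs only in terms whose derivatives are $O(\eta^{2j+4})$. Stationarity thus reads

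$$\psi_j'(\hat x_j)=\eta^{2j+2}(t_j-\hat x_j),\qquad t_j=\ell_j(\hat x)+O(\eta^2).$$

Lemma 7 and the bound on $|\hat x_j|$ give $\hat x_0=s+O(\sqrt\eta)$ and $\hat x_j=\operatorname{clip}(\ell_j(\hat x))+O(\sqrt\eta)$ for $j\ge1$. By induction,

$$|\hat x_j-z_j(s)|=O(B^k\sqrt\eta).$$

Choose $\eta$ to make this at most $\delta/2$. Then choose $\mu$, by Theorem 6(a) and (10), so that $|W_{c_j}-\hat x_j|\le\delta/2$. Both numbers can be powers of two with polynomially bounded exponents. ■

Networks represent all continuous piecewise linear functions with values in $[-1,1]$. Hence any finite family of continuous functions from $[1,2]$ to $[-1,1]$ is uniformly approximated by the predictions along one matrix completion path.

**Corollary 9** *Fix a rational $\delta\in(0,\frac12)$. Given a matrix completion problem and an unobserved cell $c$, it is NP-hard to distinguish between the following cases:*

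(i) *for some $\gamma\in[1,2]$, every solution has $|W_c|\le\delta$;*

(ii) *for every $\gamma\in[1,2]$, every solution has $W_c\ge1-\delta$.*

**Proof** We reduce from satisfiability. Write $[u]=\frac12(1+\operatorname{clip}(2u-1))$ for clipping to $[0,1]$. Put

$$t_1=s,\qquad t_{j+1}=[4t_j]-[4t_j-3].$$

This recursion maps each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. So $s$ can be chosen to place every $t_j$ in whichever of these intervals we wish.

Give the $j$-th Boolean variable the value $[4t_j-2]$, and its negation the value $[2-4t_j]$. Define the violation of a clause as $[1-\sum\text{literal values}]$. The last unit clips the sum of all violations.

If the formula is satisfiable, some $s$ gives output zero. If it is not, then for every $s$ the assignment "variable $j$ is true when $t_j>\frac12$" falsifies a clause. All literals of that clause have value zero, so the output is one. Now apply Theorem 8. ■

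### 4.3 Rank Changes

The preceding construction spends a row and a column on every nonlinear operation. To reach the upper bound of Theorem 3, many operations must share each line. We use them to iterate $\xi\mapsto\xi^2-2$, which sends $2\cos\theta$ to $2\cos2\theta$.

For $\theta\in(\pi/3,\pi/2)$, put

$$\gamma_\theta=2-4\cos^2\theta\in(1,2),\qquad \rho_\theta=\sqrt{3-\gamma_\theta}\in(1,\sqrt2).$$

Note that $\gamma_\theta$ increases with $\theta$.

**Lemma 10** *Let $1\le J\le N$ and $1\le k\le NJ$. Let $\Theta\subset(\pi/3,\pi/2)$ be a finite set on which $|2\cos2^k\theta|\ne\rho_\theta$. There is a factor model of size $O(N)$ and width $O(J)$, with an unobserved cell $c$, which satisfies the hypothesis of Theorem 6(b) at $\gamma_\theta$ for every $\theta\in\Theta$. Moreover:*

(i) *if $|2\cos2^k\theta|<\rho_\theta$, then $\operatorname{rank}\hat Z=1$;*

(ii) *otherwise $\hat Z=0$, and the entry of $U(\hat x)V(\hat x)^\top$ at $c$ has modulus greater than one and the sign of $\cos2^k\theta$.*

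The arrangement of products comes from Strassen (1987). The index triples $(i,\,i+v,\,i+2v)$ select $NJ$ terms of a matrix product, and suitable scales make all interfering terms negligible. We must also show that the resulting nonlinear equations are enforced by a global minimizer. For this we add diagonal observations, which almost cancel the shrinkage of the factors.

**Proof** We choose small positive numbers $t,\eta,\zeta$, in that order. Since $\Theta$ is finite, it suffices to treat one $\gamma=\gamma_\theta$.

*Step 1: The multiplications.* Write each $\tau\in\mathbb N_k$ as $\tau=(v-1)N+i$, with $v\in\mathbb N_J$ and $i\in\mathbb N_N$. Call $v$ its *round*. We use variables $x_1,\dots,x_{k+1}$ and vectors $p_1,\dots,p_N$ and $q_1,\dots,q_{N+2J}$. Their coordinates are $1,\dots,N+J$ and $g_1,\dots,g_N$, and their nonzero entries are as follows:

- for each $\tau$, both $p_i$ and $q_{i+2v}$ hold $x_\tau$ at coordinate $i+v$;
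- for each $\tau$, the vector $q_{i+2v}$ holds $x_{\tau+1}$ at coordinate $g_i$;
- each $p_i$ holds $-1/t$ at coordinate $g_i$.

No position is assigned twice. Put $\delta_1=1$ and $\delta_{\tau+1}=t\delta_\tau^2$, and define

$$\Phi_\tau(x):=\langle p_i,q_{i+2v}\rangle-2\delta_\tau^2=x_\tau^2-\frac{x_{\tau+1}}t-2\delta_\tau^2+R_\tau(x).$$

Here $R_\tau$ is a sum of products $x_ax_b$ whose rounds are distinct and have sum $2v$. In each product, one of the indices $a,b$ therefore exceeds $\tau$. It follows that $\delta_a\delta_b/\delta_\tau^2$ is a positive integer power of $t$. In the variables $\xi_\tau=x_\tau/\delta_\tau$, the equations $\Phi_\tau=0$ become

$$\xi_{\tau+1}=\xi_\tau^2-2+t\,S_\tau(t,\xi),\qquad\tau\in\mathbb N_k,$$

with polynomials $S_\tau$.

Fix $\xi_1=2\cos\theta\in(0,1)$. At $t=0$, the Jacobian in $\xi_2,\dots,\xi_{k+1}$ is triangular and invertible. For small $t$, the implicit function theorem gives a solution $x^\circ$ such that, as $t\to0$,

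$$x_\tau^\circ\to0\quad(\tau\ge2),\qquad x^\circ_{k+1}/\delta_{k+1}\to2\cos2^k\theta. \tag{11}$$

*Step 2: Enforcing the equations.* Denote the vectors $p_i$ and $q_j$ collectively by $u_\alpha$. Give each a new variable $a_\alpha$ at a coordinate of its own. Add one more vector $u_0$, which holds only $x_1$, at a coordinate of its own. Use each of these vectors both as a left line and as a right line, and call the resulting block the *main block*.

For each $\tau$, observe the cells $(p_i,q_{i+2v})$ and $(q_{i+2v},p_i)$ with value $2\delta_\tau^2$. Observe the diagonal with values $y_\alpha$ equal to $6+t^{-2}$ for $p_i$, to $6$ for $q_j$, and to $2$ for $u_0$. Finally, add left lines without observed cells, each holding one of the entries $\eta(x_1-7)$ and $\eta(a_\alpha-3)$ at a new coordinate.

Put $D_\alpha=\|u_\alpha\|_2^2-y_\alpha+\gamma$, including the case $\alpha=0$. Up to a constant, the objective at $Z=0$ is

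$$g(x,a)=\tfrac12\sum_\alpha D_\alpha^2+\sum_\tau\Phi_\tau^2+\frac{\gamma\eta^2}2\Big((x_1-7)^2+\sum_{\alpha\ne0}(a_\alpha-3)^2\Big).$$

At $x^\circ$ we have $D_0=0$ and $\Phi=0$. By (11), the other equations $D_\alpha=0$ have solutions $a^\circ_\alpha\in(\sqrt2,\sqrt5)$.

The Jacobian of the square system $(D,\Phi)$ at $(x^\circ,a^\circ)$ is block triangular and invertible. Thus $g$ has a positive definite Hessian there when $\eta=0$. For small $\eta$, it has a nondegenerate local minimizer $(x^*,a^*)$, which tends to $(x^\circ,a^\circ)$ as $\eta\to0$.

We estimate the residuals at this point, with implied constants independent of $t$ and $\eta$. Stationarity in $a_\alpha$ gives

$$D_\alpha=\gamma\eta^2\,\frac{3-a_\alpha}{2a_\alpha}\in\big(\tfrac16\gamma\eta^2,\ \gamma\eta^2\big),\qquad\alpha\ne0.$$

The Jacobian of $\Phi$ in $x_2,\dots,x_{k+1}$ is $-t^{-1}\mathrm{Id}+O(1)$, and $D_0$ does not involve these variables. So stationarity in them gives $\Phi_\tau=O(t\eta^2)$. Stationarity in $x_1$ then gives

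$$2x_1(D_0+D_{p_1}+D_{q_3})=\gamma\eta^2(7-x_1)+O(t\eta^2).$$

As $0<x_1<1$, it follows that $D_0\ge\gamma\eta^2/2$ for small $t$.

Let $\Sigma$ be the symmetric matrix with diagonal $(D_\alpha)$, with $\Phi_\tau$ at the two cells belonging to $\tau$, and with zeros elsewhere. For small $t$, it is strictly diagonally dominant with positive diagonal. It also tends to zero with $\eta$. Hence $0\prec\Sigma\prec\gamma\,\mathrm{Id}$, and the multiplier on the main block satisfies

$$\|\mathrm{Id}-\Sigma/\gamma\|_\infty<1. \tag{12}$$

*Step 3: Reading the output.* Add a variable $z$ with a box cell having $\beta=1$ and $y=3$, so that its $\rho$ is $\rho_\theta$. Add an observed linear cell with residual $\zeta(z-x_{k+1}/\delta_{k+1})$, and an unobserved linear cell $c$ representing $z$. Both linear cells have parameter $\zeta^2$. The model has size $O(N)$ and width at most $2J+1$.

Consider

$$\tilde g(x,a,z)=g(x,a)+\psi(z)+\tfrac12\zeta^2(z-x_{k+1}/\delta_{k+1})^2+\tfrac12\gamma\zeta^4(2z^2+x_{k+1}^2).$$

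Minimize it over $z\in\mathbb R$ and over a small closed ball around $(x^*,a^*)$ on which the center is the unique minimizer of $g$. As $\zeta\to0$, the minimizing $(x,a)$ tends to the center and $\psi(z)\to0$. For small $\zeta$, we thus obtain a stationary point at which (12) still holds. Stationarity in $z$ reads

$$\psi'(z)=\zeta^2(t_*-z),\qquad t_*=x_{k+1}/\delta_{k+1}-2\gamma\zeta^2z.$$

By (11), the number $t_*$ is as close to $2\cos2^k\theta$ as we wish.

Let $\hat Z$ have its optimal entry at the box cell and be zero elsewhere. In case (i), Lemma 7 gives $|z|<\rho_\theta$. This entry is then positive and its multiplier is one. In case (ii), $z$ has the sign of $\cos2^k\theta$ and $|z|>\rho_\theta>1$. Since $\psi(z)$ is small, $\hat Z=0$ and the multiplier lies in $(-1,1)$.

The full multiplier $\hat\Lambda$ is block diagonal, and its entry at the observed linear cell is $O(\zeta)$. Together with (12), this gives

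$$\|\hat\Lambda\|_\infty\le1,\qquad\langle\hat\Lambda,\hat Z\rangle=\|\hat Z\|_1,\qquad\nu(\hat\Lambda)=\operatorname{rank}\hat Z.$$

At our point, the gradient of $G_\gamma(\cdot,\hat Z)$ equals that of $\tilde g$, so it vanishes. By Lemma 5 we have a global minimizer.

At any other minimizer, all three terms in (3) vanish. Every block of $\hat\Lambda$, except possibly the box cell, has norm less than one. So the second term forces all lines outside that cell to be unchanged, and these lines determine every variable. The third term forces $Z$ to be supported on the box cell. The first term then determines its entry. The minimizer is therefore unique. ■

We can now state the main result.

**Theorem 11** *There is an absolute constant $c>0$ with the following property. For all large $n$, there are a problem (1) with rank one measurements, an integer $r$, and parameters*

$$1<\gamma_0<\dots<\gamma_T<2,\qquad T\ge2^{cn^2},$$

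*such that all solutions at $\gamma_j$ have the same rank, and this rank alternates between $r$ and $r+1$. At the parameters of rank $r$, a fixed unmeasured entry is alternately greater than $1$ and less than $-1$.*

*The same holds for matrix completion with $T\ge2^{cn^2/\log n}$. In particular, the largest number of rank changes of problem (1) is $2^{\Theta(n^2)}$.*

**Proof** Apply Lemma 10 with $k=NJ$ and

$$\Theta=\{j\pi/2^{k+1}:\ j\in\mathbb Z,\ 2^{k+1}/3<j<2^k\}.$$

This set has at least $2^k/3-1$ elements. Along it, $2\cos2^k\theta$ runs cyclically through $2,0,-2,0$.

Now apply Theorem 6 with one $\mu$ large enough for all $\theta\in\Theta$. Part (b) gives the ranks. Part (a), together with uniqueness of the minimizer, gives the entries.

For rank one measurements, take $J=N$. For matrix completion, take $J=\lfloor N/\log_2N\rfloor$. In both cases the matrix size is $O(N)$, so we may take $N$ proportional to $n$.

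To reach size exactly $n$, append unmeasured rows and columns. They vanish in every solution. Indeed, setting them to zero increases no singular value, and it decreases the Frobenius norm unless they were already zero. The last assertion follows from Theorem 3. ■

The same construction shows how expressive the single parameter $\gamma$ is. Consider $d$ problems on $M_{n,n}$, each with a designated cell and a threshold. Call them *shattered* if every pattern of "above" and "not above" the thresholds is attained, by all solutions, at some common $\gamma$. The largest such $d$ is the *pseudo-dimension* of the family of predictors.

**Corollary 12** *The pseudo-dimension is $\Theta(n^2)$. For matrix completion it is at least $cn^2/\log n$ for large $n$.*

**Proof** By Theorem 3, $d$ problems produce at most $d\,2^{O(n^2)}$ patterns. Shattering therefore requires $d=O(n^2)$.

For the lower bound, let $d=\lfloor NJ/3\rfloor-1$. Let $\Theta$ consist of those $\theta$ for which $\theta/2\pi$ has the base eight expansion $0.14b_1\cdots b_d$, with each $b_j\in\{0,4\}$. Then $\Theta\subset(\pi/3,\pi/2)$. Moreover, $2\cos8^{j+1}\theta$ exceeds $\sqrt2$ if $b_j=0$, and is less than $-\sqrt2$ if $b_j=4$.

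For $j\in\mathbb N_d$, apply Lemma 10 with $k=3(j+1)$, followed by Theorem 6. The resulting problems are shattered with thresholds zero. Choose $N$ and $J$ as in Theorem 11. ■

### 4.4 Related Work

The closest earlier results are the exponential lower bounds of Gärtner, Jaggi and Maria (2012) for support vector machines and of Mairal and Yu (2012) for the Lasso. Those paths are piecewise linear, and the examples depend on a free choice of inputs. Theorem 11 raises the exponent obtainable from the diagonal embedding from $n$ to the optimal $n^2$. We know of no earlier superpolynomial lower bound for the path of matrix completion.

Bach (2008) studied when trace norm regularization selects the correct rank. Mazumder et al. (2010) and Mishra et al. (2013) compute the path by warm starts and by continuation. Theorem 11 limits any method that tries to record every change of rank. Giesen et al. (2012) construct short paths that are approximately optimal in objective value. This is consistent with Corollary 9, because a nearly optimal value need not give nearly the same unobserved entries.

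The algebraic degree of semidefinite programming (Nie et al., 2010) can also grow like $2^{\Theta(n^2)}$; see Fawzi and Safey El Din (2018). That degree counts complex critical points, whereas we count real events along a single path of global minimizers. For the elastic net, Balcan et al. (2023) showed that the pseudo-dimension of parameter tuning is linear in the number of features. Corollary 12 is a matrix counterpart of their result.

Three ingredients of our constructions are borrowed. The index pattern in Lemma 10 is the one with which Strassen (1987) degenerated matrix multiplication to quadratically many independent products. The folding map in Corollary 9 is a familiar device for neural networks (see Telgarsky, 2016). The switching graphs are due to Beneš (1964) and Pippenger (1977).

## 5. Conclusion and Future Work

We have determined the worst case number of rank changes of trace norm regularization, up to a constant in the exponent. The exponent is the number of entries of the matrix. We have also shown that matrix completion paths simulate arbitrary networks, and that validating their parameter over an interval is NP-hard.

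Several questions remain. For matrix completion and multi-task learning, our exponent falls short of the upper bound by a factor $\log n$, which comes from the switching graph. The data in Theorem 8 have polynomial bit length, but those in Theorem 11 use exponentially many bits. Both constructions involve widely separated scales, so it would be useful to know what holds for well scaled or randomly perturbed data. The same questions can be asked for the other orthogonally invariant norms.

## Appendix A.

We record the two external tools used above. The first is due to Milnor (1964).

**Theorem 13** *The common real zero set of any collection of polynomials of degree at most $d$ in $k$ variables has at most $d(2d-1)^{k-1}$ connected components.*

The second combines two results on switching networks. For every $T$, there is a directed acyclic graph with $T$ inputs, $T$ outputs and $O(T)$ edges in which any two equally large sets of inputs and outputs are joined by vertex disjoint paths. It is called a *superconcentrator* (Pippenger, 1977). There is also a graph with $O(T\log2T)$ edges in which any prescribed bijection between the $T$ inputs and $T$ outputs is realized by vertex disjoint paths (Beneš, 1964).

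**Lemma 14** *Given $T$ terminals and $2K\le T$, there is a graph containing the terminals, with $O(T+K\log2K)$ vertices and edges, that has the following property. Any family of at most $2K$ pairs of distinct terminals, with each terminal in at most two pairs, can be joined by paths whose inner vertices are all distinct and are not terminals.*

**Proof** Connect in series a superconcentrator on $T$ inputs, a Beneš network on $2K$ of its outputs, and a second superconcentrator. Join each terminal to its own input of the first graph and its own output of the last.

This routes any matching of at most $2K$ pairs. The superconcentrators bring the two sets of ends to the Beneš network, which joins them in the required order. A graph of maximum degree two is a union of three matchings, so three copies of the construction suffice. ■
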